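# Blended Priors Have Bounded Capacity: What a Solved-Case Memory Can Learn from Its Own Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In the GRAFT framework, retrieved cases vote on each decision of a scientific method, and their reward-weighted votes are blended with a uniform prior. We ask how much such a memory can learn when it is fed its own samples. We prove that, for any rewards and any adaptive weighting of $N$ retrieved cases, jointly active decisions that no rule restricts stay within Rényi divergence $O(\log 2N)$ of uniform once the seeds are remote. The bound is independent of the number of decisions and of the size of the repository, and its dependence on $N$ is optimal. Rare sets of methods are therefore sampled with the same exponent as under blind search. Without seeds, even reward-aware retrieval from the entire repository yields at most a polynomial speedup. With the published constants, positive rewards and random tie-breaking, a recurring problem retains at most 34 bits across all unrestricted decisions.

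## 1. Introduction

A system that stores every evaluated attempt appears able to improve without limit. GRAFT, introduced by Toscano, Chai and Karniadakis [1], makes this expectation precise enough to test. It represents a method as a collection of categorical decisions, builds a prior from the most similar solved cases, and returns each new attempt to the repository. Its authors note that a growing repository need not improve the prior monotonically, but they do not study the long-run behavior of the loop. We ask how much information that loop can accumulate.

The closest earlier work concerns evolution, where mutation limits what selection can maintain [2]. Watkins [3] calculated this capacity for simple breeding models and found that recombination favors very long genomes whose sites are only weakly determined. Hledík, Barton and Tkačik [4] bounded the rate of information accumulation by the population size times the cost of selection. In evolutionary computation, exponential lower bounds are known for weak selection with few optima [5] and for a crossover-based algorithm on OneMax [6]. Other limits on search concern the proportion of favorable reward functions [7]. These results do not give a bound that is uniform over rewards, dimension and time for a finite, adaptively weighted memory.

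The difficulty is that retrieved cases share ancestors and their weights depend on their contents. Each decision is noisy, but small biases and correlations could add up over many decisions. We show that they cannot. To our knowledge, this is the first dimension-free bound on the full joint law under multi-parent recombination with arbitrary adaptive weights and arbitrary shared ancestry.

## 2. Results

### 2.1. The reward-weighted prior is a noisy recombination rule

GRAFT first normalizes its votes by their total weight and then blends them with a uniform prior according to their mean weight. The two normalizations cancel (Proposition 2). Each decision is copied from a retrieved case with total probability at most

$$g=(1+e^{-3.15})^{-1}\approx0.959,$$

and is otherwise drawn uniformly. The loop is thus an estimation-of-distribution algorithm [8] whose mutation rate does not decrease with the number of decisions.

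We call a decision *free* if no dependency rule targets its chain or a chain above it. Free decisions opened by the same upstream choice form a *block*, as do those that are always open.

### 2.2. Retained information is independent of the number of decisions

Consider a block of $k$ decisions with at most $q$ options each, and let $\mu$ be its uniform law. Suppose that each attempt retrieves $N$ cases without regard to their methods or rewards, as fingerprint retrieval does. Then the law $\nu_n$ of the $n$-th record satisfies

$$D_p(\nu_n\|\mu)\le C\bigl(p\log 2N+kg^{h}\bigr),\qquad p\ge2. \tag{1}$$

Here $D_p$ is the Rényi divergence, $h$ is the number of retrieval steps to the nearest seed, and $C$ is polynomial in $q$ and $1/(1-g)$ (Theorem S1). The rewards may be chosen by an adversary who sees the whole history.

After $O(\log k)$ retrieval steps the seed term is bounded. A set of methods with uniform probability $e^{-L}$ is then sampled with probability at most $e^{-L+O(\sqrt L)}$, however informative the rewards are (Corollary S2).

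### 2.3. Reward-aware retrieval gains only a logarithm

A natural remedy is to retrieve the best cases from the whole repository. Since the weights in Theorem S1 are arbitrary, taking $N=n$ covers every such rule.

Starting from an empty repository, the $n$-th record carries $O(\log n)$ nats per block. Reaching any set $B$ with constant probability requires $\mu(B)^{-\Omega(1)}$ attempts (Corollary S2). GRAFT's own weights attain the logarithm (Proposition S3).

### 2.4. A recurring problem retains at most 34 bits

The constant in (1) is very large, but a small one is available when one problem is posed repeatedly. All its records then tie in similarity.

If ties are broken at random and rewards are positive, the long-run divergence of the stored methods from the uniform prior is almost surely at most

$$\frac{g}{1-g}=e^{3.15}\text{ nats}<34\text{ bits}$$

(Theorem S4). This bound covers all free decisions jointly, for any nesting, alphabets, number of neighbors and initial repository. For scale, the two largest method spaces in [1] contain 117 and 156 decision chains, including those targeted by rules.

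## 3. Discussion

These results separate the number of stored cases from the information that the prior passes on. With a fixed blend and a fixed number of neighbors, the first grows while the second stays bounded. By (1), raising the long-run capacity to $L$ nats with $N$ and $q$ fixed requires $1-g$ to shrink at least polynomially in $L$.

The results concern sampling from the prior, as in the sampling ablation of [1]. They do not limit knowledge held in rules, hints or the language model, and they do not cover the deterministic mode readout. They are also compatible with the reported benchmarks, which were solved close to the curated seeds.

We have not optimized the dependence on $q$ and $1-g$. Theorem S1 is a scaling law, with no numerical force at the present size of GRAFT's spaces. It also says nothing at the mutation rates of order $1/k$ treated in [5,6]. Whether its dependence on the number of blocks can be removed remains open.

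## 4. Methods

### 4.1. Setup

Let $A_1,\dots,A_k$ be alphabets of sizes between $2$ and $q$, with uniform laws $\mu_j$, and put $\mu=\bigotimes_j\mu_j$. Fix $g\in(0,1)$ and put $u=1-g$. If $\nu$ has density $f$ with respect to $\mu$, write

$$D_p(\nu\|\mu)=\frac{\log\mu(f^p)}{p-1},\qquad D(\nu\|\mu)=\mu(f\log f)\le D_2(\nu\|\mu).$$

**Definition 1 (Blended-memory process).** Records $X_1,X_2,\dots\in\prod_jA_j$ are adapted to a filtration $(\mathcal F_n)$. The first $s\ge0$ are deterministic *seeds*. Each $n>s$ has a deterministic set $\mathcal N_n$ of at most $N$ earlier indices, where $N\ge1$. Given $\mathcal F_{n-1}$, the coordinates of $X_n$ are independent with laws

$$\theta_{n,j}=\mu_j+\sum_{i\in\mathcal N_n}c_{ni}\,(\delta_{X_{i,j}}-\mu_j),\qquad c_{ni}\ge0,\quad\sum_ic_{ni}\le g. \tag{2}$$

The weights $c_{ni}$ are arbitrary $\mathcal F_{n-1}$-measurable variables. In a process with $R$ *blocks*, the coordinates are split into $R$ fixed groups, each with its own weights.

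A *retrieval step* leads from $m$ to an element of $\mathcal N_m$. We write $h_n$ for the least number of steps from $n$ to a seed, with $h_n=\infty$ if no seed is reachable.

### 4.2. From the GRAFT update to a blended-memory process

In [1], neighbor $i$ has weight $w_i=\sigma(\mathrm{sim}_i)\,r_i/r_{\max}$, where $\mathrm{sim}_i\le1$, $0\le r_i\le r_{\max}$ and $\sigma(x)=(1+e^{-7(x-0.55)})^{-1}$. Its vote $S_{i,j}$ is the point mass at its choice if it visited decision $j$, and $\mu_j$ otherwise. Let $N_{\rm eff}$ count the positive weights and put $\bar W=\min(1,\sum_iw_i/N_{\rm eff})$. The prior is

$$M_j=\bar W\,\frac{\sum_iw_iS_{i,j}}{\sum_iw_i}+(1-\bar W)\mu_j,$$

with $M_j=\mu_j$ when $N_{\rm eff}=0$.

**Proposition 2 (Reduction).** Suppose that each posed problem adds one record, sampled from this prior. If the problem stream and tie-breaking are fixed in advance, the free decisions follow a blended-memory process with $g=\sigma(1)$ and $N$ the number of neighbors. If the stream or retrieval depends on earlier outcomes, the first $n$ records follow one with $N=n$.

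*Proof.* Since $w_i\le g<1$, the minimum defining $\bar W$ is inactive, and

$$M_j=\mu_j+\frac1{N_{\rm eff}}\sum_iw_i(S_{i,j}-\mu_j). \tag{3}$$

Draw a value independently from every free row, visited or not, and let the method read the values it visits. Complete the seeds arbitrarily. For each block, set $c_{ni}=w_i/N_{\rm eff}$ if case $i$ was retrieved with positive weight and visited that block, and $c_{ni}=0$ otherwise. This gives (2), with rewards and all other decisions included in the filtration. In the adaptive case, take $\mathcal N_m=\{1,\dots,m-1\}$. ∎

### 4.3. Sources of the proof techniques

The proof of Theorem S1 describes the adaptive weights at successively finer scales, as in generic chaining [9] and its information-theoretic form [10]. It trades drift against noise, as in privacy amplification [11,12], and differentiates an $L^p$ norm in the manner of Gross [13]. The cutoff is modeled on Azéma–Yor martingales [14], and the upper expectation is that of Shafer and Vovk [15]. Theorem S4 uses the Rota–Stein proof of the maximal inequality for Markov semigroups [16,17].

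## Appendix A. Dimension-free capacity of a blended memory

### The theorem obtained

**Theorem S1 (Capacity bound).** Put $C=3\cdot10^6q^8u^{-10}$. In a blended-memory process with $R$ blocks, the law $\nu_n$ of $X_n$ satisfies, for all $n>s$ and $p\ge2$,

$$D_p(\nu_n\|\mu)\le C\bigl(pR^2\log(2NR)+kg^{h_n}\bigr).$$

### Proof

Fix $n$ and write $h=h_n$. If $g^h>u/(2q)$, the trivial bound $D_p\le k\log q$ suffices, so assume $g^h\le u/(2q)$. We take $R=1$ until the last paragraph. Stages one and two concern a single coordinate, whose index is suppressed.

***Stage one: the prior is a sum of innovations with random coefficients.*** Set $c_{mi}=0$ wherever it is undefined, and put $\theta_m=\mu$ for seeds. Define

$$x_m=\delta_{X_m}-\mu,\qquad\varepsilon_m=\delta_{X_m}-\theta_m,\qquad\text{so that}\quad x_m=\sum_{i<m}c_{mi}x_i+\varepsilon_m.$$

For given weights, consider a walk that starts at $n$, jumps from $m$ to $i$ with probability $c_{mi}$, and is otherwise killed. Let $\alpha_m\le g$ be the probability that it visits $m<n$. These coefficients are the same for all coordinates.

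Let $d(m)$ be the least number of retrieval steps from $n$ to $m$. The walk survives $t$ jumps with probability at most $g^t$ and visits at most one seed. With the convention $0\cdot\infty=0$, it follows that

$$\sum_m\alpha_m\le\frac1u,\qquad\sum_m\alpha_md(m)\le\frac1{u^2},\qquad\sum_{m\le s}\alpha_m\le g^h. \tag{A1}$$

Fix $m<n$, and let $\gamma_i$ be the probability that the walk first enters $\{1,\dots,m\}$ at $i$. Then $\gamma_m=\alpha_m$ and $\sum_i\gamma_i\le g$. Unrolling the recursion gives

$$\sum_{l\le m}\alpha_l\varepsilon_l=\sum_{i\le m}\gamma_ix_i.$$

For $m=n-1$ this equals $\theta_n-\mu$. For general $m$ it yields

$$\mu+\sum_{l<m}\alpha_l\varepsilon_l-\alpha_m\theta_m=\Bigl(1-\sum_i\gamma_i\Bigr)\mu+\sum_{i<m}\gamma_i\delta_{X_i}\ge u\mu.$$

The seed part $\sum_{l\le s}\alpha_l\varepsilon_l$ is bounded entrywise in modulus by $qg^h\mu\le u\mu/2$. From now on, record indices range over $s<m<n$. Removing the seed part gives

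$$\mu+\sum_{l<m}\alpha_l\varepsilon_l-\alpha_m\theta_m\ge\frac u2\mu. \tag{A2}$$

Likewise $\tilde\theta=\mu+\sum_m\alpha_m\varepsilon_m$ is at least $u\mu/2$, so

$$\theta_n\le(1+2qg^h/u)\,\tilde\theta. \tag{A3}$$

The $\varepsilon_m$ are martingale differences, but $\alpha_m$ depends on the future. We therefore work first with deterministic coefficients.

***Stage two: deterministic coefficients give valid priors after a cutoff.*** Let $\mathcal K$ be the set of vectors $a$ with entries in $[0,1)$ that satisfy the first two bounds of (A1). For $a\in\mathcal K$, define

$$z^a_m=\sum_{l\le m}a_l\varepsilon_l,\qquad\varrho^a_m=\min_{l\le m}\ \min_{v\in A}\frac{(\mu+z^a_{l-1}-a_l\theta_l)(v)}{\mu(v)}.$$

Let $\chi^a_m$ be $4\varrho^a_m/u-1$ clipped to $[0,1]$, and put

$$\Theta^a=\mu+\sum_m\chi^a_ma_m\varepsilon_m.$$

The cutoff $\chi^a_m$ is $\mathcal F_{m-1}$-measurable and nonincreasing in $m$. Summation by parts writes $\Theta^a$ as a convex combination of $\mu$ and those $\mu+z^a_m$ for which $\chi^a_m>0$. For such $m$,

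$$\mu+z^a_m=(\mu+z^a_{m-1}-a_m\theta_m)+a_m\delta_{X_m}\ge u\mu/4.$$

Hence $\Theta^a$ is a probability vector with $\Theta^a\ge u\mu/4$. On every sample path it is continuous in $a$, and (A2) gives $\Theta^\alpha=\tilde\theta$.

Now let $a,a'\in\mathcal K$ satisfy $\|a'-a\|_2\le\eta$, where $\eta>0$. Put

$$\Delta=\Theta^{a'}-\Theta^a,\qquad z^*=\max_m\|z^{a'}_m-z^a_m\|_\infty,\qquad H=\eta+z^*.$$

Then $|\varrho^{a'}_m-\varrho^a_m|\le qH$, so $|\chi^{a'}_m-\chi^a_m|\le4qH/u$. We have

$$\Delta=\sum_m\chi^{a'}_m(a'_m-a_m)\varepsilon_m+\sum_m(\chi^{a'}_m-\chi^a_m)a_m\varepsilon_m.$$

The first sum has sup norm at most $z^*$, by summation by parts. The second has sup norm at most $4qH/u^2$. Therefore

$$\|\Delta\|_\infty\le5qH/u^2. \tag{A4}$$

***Stage three: increments are jointly sub-Gaussian across coordinates.*** Call a supermartingale $(S_m)_{s\le m<n}$ a *$j$-supermartingale* if $S_s$ is constant and each later $S_m$ is measurable with respect to $\mathcal F_{m-1}$ and $X_{m,j}$. Let $\mathbb E^*_jU$ be the infimum of $S_s$ over all $j$-supermartingales with $S_{n-1}\ge U$. This functional is monotone, subadditive and positively homogeneous.

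A supermartingale with a nonnegative final value is nonnegative. By conditional independence of the coordinates, a product of nonnegative $j$-supermartingales over distinct $j$ is a supermartingale. Consequently

$$\mathbb E\prod_jU_j\le\prod_j\mathbb E^*_jU_j\qquad\text{for }U_j\ge0. \tag{A5}$$

We first bound $H_j$. For $x>0$, each symbol $v$ and each sign, Hoeffding's lemma shows that

$$\exp\Bigl(\pm\vartheta\,(z^{a'}_{m,j}-z^a_{m,j})(v)-\frac{\vartheta^2}8\sum_{l\le m}(a'_l-a_l)^2\Bigr),\qquad\vartheta=\frac{4x}{\eta^2},$$

is a $j$-supermartingale starting at $1$. Stop it when the signed difference first exceeds $x$. Its value at that time is at least $e^{2x^2/\eta^2}$.

Write $\omega=e^{x^2/\eta^2}$. Summing over symbols and signs, the indicator of $\{e^{(z_j^*)^2/\eta^2}>\omega\}$ is dominated by a nonnegative $j$-supermartingale starting at no more than $2q\omega^{-2}$. Integrating these supermartingales over $\omega>1$ gives $\mathbb E^*_je^{(z_j^*)^2/\eta^2}\le1+2q$. Hence

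$$\mathbb E^*_j\,e^{H_j^2/(2\eta^2)}\le e(1+2q)\le7q. \tag{A6}$$

Next fix $\gamma\in[0,1]$, $\kappa\in[1,1+u/8]$ and a configuration $y\in\prod_jA_j$. Define

$$\Theta_j=\mu_j+\kappa\bigl(\Theta^a_j+\gamma\Delta_j-\mu_j\bigr),\qquad\xi_j=\frac{\Theta_j(y_j)}{\mu_j(y_j)},\qquad\Lambda=\prod_j\xi_j.$$

Then $\xi_j\ge1-\kappa(1-u/4)\ge u/8$. With $K=120q^2/u^3$, we claim that for all deterministic vectors $e_j\in\mathbb R^{A_j}$,

$$\mathbb E\Bigl[\Lambda\exp\sum_j\frac{\langle e_j,\Delta_j\rangle}{\xi_j}\Bigr]\le\exp\Bigl(K^2\eta^2\sum_j\|e_j\|_2^2\Bigr). \tag{A7}$$

To prove this, put $\zeta_j=\langle e_j,\Delta_j\rangle$, $\beta_j=40q^{3/2}\eta\|e_j\|_2/u^3$ and $\psi(t)=e^t-1-t$. The exponential series and (A4) give

$$\xi_je^{\zeta_j/\xi_j}\le\xi_j+\zeta_j+\psi(8|\zeta_j|/u)\le\xi_j+\zeta_j+\psi(\beta_jH_j/\eta).$$

For $\beta,x\ge0$, the bounds $\beta x\le\beta^2+x^2/4$ and $x^2/2\le e^{x^2/4}$ yield

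$$\psi(\beta x)\le\tfrac12\beta^2x^2e^{\beta x}\le\beta^2e^{\beta^2}e^{x^2/2}.$$

The variables $\xi_j$ and $\zeta_j$ are final values of $j$-martingales starting at $1$ and $0$. By (A6),

$$\mathbb E^*_j\bigl[\xi_je^{\zeta_j/\xi_j}\bigr]\le1+7q\beta_j^2e^{\beta_j^2}\le e^{8q\beta_j^2}\le e^{K^2\eta^2\|e_j\|_2^2}.$$

Now (A5) proves (A7).

***Stage four: the coefficients can be revealed in bounded time.*** For $a\in\mathcal K$, let $I_r$ be the set of indices $m$ at which the $r$-th binary digit of $a_m$ is $1$. Let $a^{(r)}\in\mathcal K$ be the truncation of $a$ to $r$ digits, and put $\lambda_m=d(m)\log2N$. To the word $b=(I_1,\dots,I_r)$ assign a cost, a step size and a duration:

$$\ell_b=\sum_{i\le r}\Bigl(2+\sum_{m\in I_i}\lambda_m\Bigr),\qquad\eta_b=\|a^{(r)}-a^{(r-1)}\|_2=2^{-r}\sqrt{|I_r|},\qquad t_b=\eta_b\sqrt{\ell_b}.$$

At most $N^d$ records lie at distance $d$, so $\sum_me^{-\lambda_m}\le1$. Therefore

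$$\sum_be^{-\ell_b}\le\sum_{r\ge1}\Bigl(e^{-2}\prod_m(1+e^{-\lambda_m})\Bigr)^r\le\sum_{r\ge1}e^{-r}<1. \tag{A8}$$

Let $b_1,b_2,\dots$ be the successive words of $a$. By (A1),

$$\sum_r2^{-r}|I_r|\le\frac1u,\qquad\sum_r2^{-r}\ell_{b_r}=4+2\sum_ma_m\lambda_m\le\frac{8\log2N}{u^2}.$$

Cauchy–Schwarz gives

$$\sum_rt_{b_r}\le T:=\sqrt{8u^{-3}\log2N}.$$

Fix a precision $r_0$, and now let $b_r$ be the words of the random vector $\alpha$. Define a path $\bar\Theta_j(t)$ on $[0,T]$, starting at $\mu_j$. For $r=1,\dots,r_0$ in turn, it moves linearly from $\Theta_j^{\alpha^{(r-1)}}$ to $\Theta_j^{\alpha^{(r)}}$ in time $t_{b_r}$. Afterwards it rests. Steps of zero duration involve no movement.

Choose $\tau$ so that $\tau T=\log(1+u/8)\ge u/9$, and put

$$\kappa_t=e^{\tau(T-t)},\qquad\Theta_j(t)=\mu_j+\kappa_t(\bar\Theta_j(t)-\mu_j),\qquad f_t(y)=\mathbb E\prod_j\frac{\Theta_j(t)(y_j)}{\mu_j(y_j)}.$$

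Each $f_t$ is a positive probability density, and $f_0=1$. Only finitely many words occur, so $f_t$ is continuous and piecewise smooth in $t$.

***Stage five: the probability flux is bounded.*** Each word $b$ determines the time interval of its last step and the deterministic endpoints $a,a'$ of that step. Fix a time $t$ that is not an endpoint of any such interval. The sums below run over words whose interval contains $t$. For these words, the events $E_b=\{\alpha\text{ begins with }b\}$ are disjoint.

Let $\Delta^b_j,\xi^b_j,\Lambda^b$ be the quantities of stage three for this step, with $\eta=\eta_b$, $\kappa=\kappa_t$, and $\gamma$ the elapsed fraction of the step. Define

$$J_j(y)=\sum_b\frac{\kappa_t}{t_b}\,\mathbb E\Bigl[1_{E_b}\,\Lambda^b\,\frac{\Delta^b_j}{\xi^b_j}\Bigr]\in\mathbb R^{A_j}.$$

This vector does not depend on $y_j$, and its entries sum to zero. Writing $\mu_jf$ for the average of $f$ over coordinate $j$, differentiation gives

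$$\partial_tf_t(y)=\sum_j\Bigl[\frac{J_j(y)(y_j)}{\mu_j(y_j)}-\tau\,(f_t-\mu_jf_t)(y)\Bigr]. \tag{A9}$$

Fix $y$ and a unit vector $(e_j)_j$, and put

$$W_b=\frac1{Kt_b}\sum_j\frac{\langle e_j,\Delta^b_j\rangle}{\xi^b_j}.$$

Since $t_b^2=\eta_b^2\ell_b$, inequality (A7) gives $\mathbb E[\Lambda^be^{\ell_bW_b}]\le e^{\ell_b}$. Also $W_b\le2+e^{\ell_b(W_b-2)}$, because $\ell_b\ge1$. Thus

$$\mathbb E[1_{E_b}\Lambda^bW_b]\le2\,\mathbb E[1_{E_b}\Lambda^b]+e^{-\ell_b}.$$

Summing over $b$ and using (A8), we obtain $\sum_j\langle e_j,J_j(y)\rangle\le\kappa_tK(2f_t(y)+1)$. The unit vector was arbitrary and $\kappa_t\le9/8$, so

$$\sum_j\|J_j(y)\|_2^2\le9K^2(f_t(y)+1)^2. \tag{A10}$$

***Stage six: the uniform blend absorbs the flux.*** Write $f=f_t$. By (A9),

$$\frac d{dt}\mu(f^p)=p\sum_j\mu(Q_j),\qquad Q_j=\sum_{v\in A_j}J_j(v)\,f(y_{-j},v)^{p-1}-\tau\operatorname{Cov}_{\mu_j}(f^{p-1},f).$$

Fix $y_{-j}$, and let $f_+$ and $f_-$ be the largest and smallest values of $f(y_{-j},\cdot)$. Because $J_j$ sums to zero, the first term of $Q_j$ is at most $\frac12\sqrt q\,\|J_j\|_2(f_+^{p-1}-f_-^{p-1})$. The covariance is at least $q^{-2}(f_+-f_-)(f_+^{p-1}-f_-^{p-1})$.

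We also have $f_+^{p-1}-f_-^{p-1}\le(p-1)f_+^{p-2}(f_+-f_-)$ and $f_+^{p-2}\le q\,\mu_j(f^{p-2})$. Hence

$$Q_j\le(p-1)f_+^{p-2}\max_{x\ge0}\,x\Bigl(\frac{\sqrt q}2\|J_j\|_2-\frac{\tau x}{q^2}\Bigr)\le\frac{(p-1)q^4}{16\tau}\,\mu_j(f^{p-2})\,\|J_j\|_2^2.$$

Since $\|f\|_p\ge1$, Hölder's inequality gives $\mu(f^{p-2}(f+1)^2)\le4\mu(f^p)$. Together with (A10), this yields

$$\frac d{dt}\log\mu(f^p)\le p(p-1)\,\frac{9q^4K^2}{4\tau}.$$

***Adding up.*** Integrate over $[0,T]$ and use $T/\tau\le9T^2/u=72u^{-4}\log2N$:

$$\frac{\log\mu(f_T^p)}{p-1}\le\frac94\cdot120^2\cdot72\;q^8u^{-10}\,p\log2N\le Cp\log2N.$$

As $r_0\to\infty$, bounded convergence shows that $f_T$ tends to the density $\tilde f$ of $\mathbb E\bigotimes_j\tilde\theta_j$. By (A3), the density of $\nu_n$ is at most $e^{2kqg^h/u}\tilde f$. This adds at most $4kqg^h/u$ to $D_p$ and proves the theorem for $R=1$.

For $R$ blocks, carry out stages one and two within each block and concatenate the coefficient vectors. Stage three is unchanged, since the distance between concatenated vectors bounds the distance in every block. In stage four take $\lambda_m=d(m)\log(2NR)$ in each block. Then (A8) still holds, and the total duration is at most $T=R\sqrt{8u^{-3}\log(2NR)}$. Stages five and six apply with this $T$. ∎

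### Consequences and sharpness

**Corollary S2 (Search).** Let $R=1$, and let $B$ be any set with $\mu(B)=e^{-L}$.

1. If $kg^{h_n}\le1$, then $\mathbb P(X_n\in B)\le\exp\bigl(-L+3\sqrt{CL\log2N}\bigr)$.
2. With no seeds and arbitrary adaptive retrieval, $\mathbb P(X_m\in B\text{ for some }m\le n)\le(2n)^{C+1}\sqrt{\mu(B)}$.

*Proof.* Hölder's inequality gives $\log\nu_n(B)\le(1-1/p)(D_p-L)$.

In the first case $D_p\le2Cp\log2N$. Take $p=\sqrt{L/(2C\log2N)}$ if this is at least $2$. Otherwise the claimed bound is at least $1$. In the second case take $p=2$ and $N=n$, and sum over $m$. ∎

**Proposition S3 (The logarithm is attained).** Let $k\ge k_0=\lfloor\log_2N\rfloor$, with binary alphabets and no seeds. For a suitable reward, the GRAFT update with $N$ neighbors satisfies $D(\nu_{N+1}\|\mu)\ge g^2k_0/6$.

*Proof.* Pose one problem $N+1$ times, so that all earlier records are retrieved. Give reward $r_{\max}$ if the first $k_0$ decisions all equal $1$, and reward $0$ otherwise.

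The prior is uniform until the first success, so one of the first $N$ records succeeds with probability $P\ge1-1/e$. On that event, (3) gives the row $\mu_j+g(\delta_1-\mu_j)$ for every $j\le k_0$. Hence $\mathbb P(X_{N+1,j}=1)=(1+gP)/2$ for these $j$.

Divergence from a product law is at least the sum of the marginal divergences. Pinsker's inequality therefore gives $D\ge k_0g^2P^2/2\ge g^2k_0/6$. ∎

## Appendix B. An explicit bound for a recurring problem

### The theorem obtained

Here a method means its restriction to the free decisions, and $\pi_0$ is its law when all rows are uniform.

**Theorem S4 (Long-run capacity).** Start from any repository of at least $N$ records of one problem. Repeatedly retrieve a uniformly random set of $N$ records, sample a method from (3), and store it. Suppose that all rewards lie in $(0,r_{\max}]$ and are otherwise arbitrary. Then the empirical distribution $\hat\pi_n$ of the first $n$ methods satisfies

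$$\limsup_{n\to\infty}D(\hat\pi_n\|\pi_0)\le\frac g{1-g}\qquad\text{almost surely}.$$

### Proof

For a random vector $X$, write $D(X)$ for the divergence of its law from the uniform product law.

***Stage one: an adaptive noise level adds at most one nat.*** Let $X$ and $W\in[0,1]$ have any joint law. Given both, form $Y$ by independently keeping each coordinate of $X$ with probability $W$ and redrawing it uniformly otherwise. We claim that

$$D(Y)\le D(X)+1. \tag{B1}$$

Let $T_w$ be this noise operator at a fixed level $w$. For a real function $\varphi$, put $\varphi^*=\sup_wT_w\varphi$. The variational formula for relative entropy gives

$$\mathbb E\varphi(Y)\le\mathbb E\varphi^*(X)\le D(X)+\log\mu(e^{\varphi^*}).$$

Let $Z\sim\mu$, and let $U_1,\dots,U_k$ be uniform on $[0,1]$, all independent. The process

$$V_w=\mathbb E\bigl[\varphi(Z)\mid U,\ (Z_j)_{j:\,U_j\le w}\bigr]$$

is a martingale in $w$, with $V_1=\varphi(Z)$ and $\mathbb E[V_w\mid Z]=T_w\varphi(Z)$. Jensen's inequality and Doob's $L^p$ inequality for the submartingale $e^{V_w/p}$ give

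$$\mu(e^{\varphi^*})\le\mathbb E\sup_we^{V_w}\le\Bigl(\frac p{p-1}\Bigr)^p\mu(e^\varphi).$$

Letting $p\to\infty$ yields $\mathbb E\varphi(Y)-\log\mu(e^\varphi)\le D(X)+1$. The supremum over $\varphi$ is (B1).

***Stage two: blending contracts by $g$.*** Condition on the first $n$ records. Choose one uniformly, put $W=r/r_{\max}$, and complete its method to a vector $X$ by drawing the unvisited decisions independently and uniformly. This completion is the conditional law of $\mu$ given the method, so $D(X)=D(\hat\pi_n\|\pi_0)$.

Form $Y$ as in stage one and take independent copies $Y^1,\dots,Y^N$. Build a vector $X'$ by choosing the source of each coordinate independently: it is $Y^i$ with probability $g/N$ for each $i$, and a fresh uniform draw with probability $1-g$. Since $N_{\rm eff}=N$ and all similarities equal $1$, the method read from $X'$ has the law $\tilde\pi_n$ prescribed by (3) under retrieval with replacement.

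Let $I_i$ be the set of coordinates taken from $Y^i$. Given these sets, the parts of $X'$ are independent. Convexity gives $D(X')\le\sum_i\mathbb E\,D(Y_{I_i})$, where the expectation is over the sets.

By the chain rule, $D(Y)=\sum_jd_j$, where $d_j$ is the conditional divergence of $Y_j$ given $Y_{<j}$. Conditioning on fewer coordinates lowers this quantity, so $D(Y_I)\le\sum_{j\in I}d_j$, as in Shearer's lemma. Thus $D(X')\le gD(Y)$. Data processing and (B1) now give

$$D(\tilde\pi_n\|\pi_0)\le g\bigl(D(\hat\pi_n\|\pi_0)+1\bigr). \tag{B2}$$

***The conclusion.*** The conditional law of the next method differs from $\tilde\pi_n$ by at most $N^2/n$ in total variation. By the strong law for bounded martingale differences,

$$\hat\pi_n-\frac1{n-N}\sum_{m=N}^{n-1}\tilde\pi_m\longrightarrow0\qquad\text{almost surely}.$$

The function $D(\cdot\|\pi_0)$ is convex, bounded and uniformly continuous on the finite-dimensional simplex. By (B2), the limit superior $\bar D$ in the theorem satisfies $\bar D\le g(\bar D+1)$, and hence $\bar D\le g/(1-g)$. ∎
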